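\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\Pr\left\{#1\right\}}

\begin{document}

\title{A Communication-Free Local Lemma for Constraints of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decentralized solver for a Constraint Satisfaction Problem (CSP) updates each variable from one bit per round, which tells whether the variable lies in a violated clause. In this paper, such a solver is shown to match the Lov\'asz Local Lemma up to a factor that depends only on the maximum clause size $k$. Suppose that each of the $N$ variables lies in at most $\Delta$ clauses, whose violation probabilities under a uniform assignment sum to at most $\sigma$. If $\sigma\le(2^{13}k)^{-k}$, a parameter-free solver based on binary exponential backoff leaves each variable unsatisfied in at most three rounds in expectation, and it converges in $O(N)$ expected rounds. With backoff base $\Delta+1$, the same holds for $k$-CNF formulas with $\Delta\le 2^{k/10}/(6k)$. The memoryless solver behind CSMA/ECA converges in $O(N)$ expected rounds if $\sigma\Delta^{k-2}\le 30^{-k}$. For $k\ge3$, this power of $\Delta$ is necessary: the memoryless solver, and Communication-Free Learning with any fixed parameters, take exponential time on some satisfiable instances with $\sigma\Delta^{k-2}\le k^{O(k)}$. All results assume synchronous rounds and error-free feedback.
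\end{abstract}

\begin{IEEEkeywords}
Decentralized constraint satisfaction, Lov\'asz Local Lemma, exponential backoff, communication-free learning
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{ireless} devices often interfere with neighbors whose messages they cannot decode. When such devices have to share slots, channels or codes, each one may learn nothing more than whether its current choice works. Duffy, Bordenave and Leith \cite{duffy} formalized this situation as decentralized constraint satisfaction. Their solver, Communication-Free Learning (CFL), eventually solves every satisfiable Constraint Satisfaction Problem (CSP). It is fast in experiments, but its general convergence bound is exponential in $N^2$, where $N$ is the number of variables.

Barcelo \emph{et al.} \cite{barcelo} studied the memoryless member of this family, in which satisfied variables keep their values and all the others are redrawn. This is the rule behind CSMA with enhanced collision avoidance (CSMA/ECA). They computed its expected convergence time for slot assignment in a single collision domain. Cooper \emph{et al.} \cite{cooper} showed that the corresponding process on the complete graph takes logarithmic time below half load and exponential time above it. Fast decentralized solvers are also known for graph coloring when there are more colors than the maximum degree \cite{motskin,checco}. These rely on the fact that every vertex always has a free color, which has no counterpart for general constraints.

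The natural question is which general CSPs can be solved quickly without communication. When coordination is available, the standard guarantee is the Lov\'asz Local Lemma \cite{erdos}. Suppose that clauses have at most $k$ variables, and that the violation probabilities of the clauses on any one variable sum to at most $\sigma$. If $\sigma\le1/(4k)$, a solution exists, and the algorithm of Moser and Tardos \cite{moser} finds one in $O(N)$ expected steps. That algorithm redraws the variables of one violated clause, or of a disjoint family of them. Distributed algorithms for the lemma \cite{chung,flin} coordinate by exchanging messages. The solver in \cite{barcelo} is the Moser--Tardos algorithm with the selection of clauses removed.

In this work, we determine the price of removing that step and show how to avoid paying it. The first contribution is a decentralized solver that converges in $O(N)$ expected rounds whenever $\sigma\le(2^{13}k)^{-k}$ (Theorem~\ref{th:main}). Each variable is simply redrawn after its 1st, 3rd, 7th, 15th, \dots\ unsatisfied round. For fixed $k$, the condition is optimal up to a constant factor even among centralized solvers. A larger backoff base handles $k$-CNF formulas with up to $2^{k/10}/(6k)$ occurrences per variable (Theorem~\ref{th:wide}). We know of no earlier guarantee of local lemma type for general constraints in this feedback model.

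The second contribution is the order of the threshold of the memoryless solver. If each variable lies in at most $\Delta$ clauses and $k$ is fixed, then $\sigma$ must be of order $\Delta^{-(k-2)}$ or less to guarantee fast convergence, and a small enough multiple of this quantity suffices (Theorems~\ref{th:memoryless} and~\ref{th:lower}). The solver thus matches the local lemma up to a constant for pairwise constraints, and it loses a factor $\Delta$ for each further variable in a clause. The negative result holds for CFL with any fixed parameters.

We borrow the table of values and the idea of a witness tree from \cite{moser}, and exponential backoff from \cite{metcalfe}. Persisting with a value after a failure is an established device in learning MAC protocols \cite{fang,checco}. Our lower bound exploits the fact that repeated redrawing can bias variables, which also appears in an example of Harvey and Vondr\'ak \cite{harvey}. Gao, He and Jiang \cite{gao} use a long-lived contact process to prove exponential lower bounds for centralized local search.

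\section{System Model and the Solvers}

\subsection{The Constraint Satisfaction Problem}

There are $N$ variables with values in $\{1,\dots,B\}$, and finitely many clauses. A clause $A$ is an arbitrary constraint on a set of at least $2$ and at most $k$ variables. We also write $A$ for that set. Every variable lies in at most $\Delta\ge1$ clauses. Let $p_A$ be the probability that a uniformly random assignment violates $A$, and put
\begin{equation*}
\sigma=\max_v\sum_{A\ni v}p_A .
\end{equation*}
For the slot assignment problem of \cite{barcelo}, $k=2$ and $\sigma=(N-1)/B$. Taking $N=B+1$ shows that an instance with $\sigma=1$ can be unsatisfiable. For $k=2$, the largest value of $\sigma$ that guarantees a solution is exactly $1/4$ \cite{wanless,groenland}.

In each round $t=1,2,\dots$, every variable first picks a value. It is then told whether it is \emph{unsatisfied}, that is, whether it belongs to a violated clause. It receives no other feedback. Let $T$ be the first round with no violated clause, and let $F_v$ be the total number of rounds in which $v$ is unsatisfied. Then
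\begin{equation}\label{eq:T}
T\le 1+\tfrac12\sum_v F_v .
\end{equation}

\subsection{The Decentralized Solvers}

The \emph{backoff solver with base $K$} works as follows. Each variable starts at \emph{level} $0$ with a uniformly random value. At level $j$, it keeps its value until it has been unsatisfied in $K^j$ rounds at that level, consecutive or not. It then moves to level $j+1$ and draws a new uniform value for the next round. The case $K=1$ is the \emph{memoryless solver} of \cite{barcelo}.

In CFL \cite{duffy}, with parameters $a,b\in(0,1]$, each variable samples its value from its own distribution $\pi$, which is initially uniform. If it is satisfied, $\pi$ becomes the point mass at its value. Otherwise, with $\Lambda=B-1+a/b$,
\begin{equation}\label{eq:cfl}
\pi_x\leftarrow(1-b)\pi_x+
\begin{cases}a/\Lambda,& x\text{ is the current value},\\ b/\Lambda,&\text{otherwise.}\end{cases}
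\end{equation}
The case $a=b=1$ is again the memoryless solver. In all these solvers a satisfied variable keeps its value, so every solution is absorbing.

\subsection{The Table of Values}

For the backoff solver, we sample in advance a table $X$ of independent uniform values, where $X_{v,j}$ is the value of $v$ at level $j$. The run is a function of $X$. We call $e=(v,j)$ an \emph{entry} and write $\ell(e)=j$. An entry is \emph{reached} if it is ever used. Reached entries are ordered by the round of their first use, with ties broken by variable index. The word \emph{older} refers to this order.

A \emph{cell} $c$ is a clause $A$ together with one entry for each variable of $A$. It is \emph{bad} if the values of these entries violate $A$, which has probability $p_c:=p_A$. Cells that share no entry are bad independently. We write $\min c$ and $\max c$ for the lowest and highest level in $c$. A cell is \emph{violated} in a round if it is bad and all its entries are in use in that round.

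\section{The Backoff Solver}

\begin{theorem}\label{th:main}
Let $\sigma\le(2^{13}k)^{-k}$. Under the backoff solver with base $2$, each variable reaches level $m$ with probability at most $2\cdot4^{-m}$. Consequently, $\E F_v\le3$ for every $v$, and $\E T\le1+3N/2$.
\end{theorem}

Neither the solver nor the condition involves $\Delta$ or $N$. The consequences follow from $\E F_v\le1+\sum_{m\ge1}2^m\cdot2\cdot4^{-m}=3$ and \eqref{eq:T}. It remains to bound the probability of reaching a level.

In the Moser--Tardos algorithm, a cell that triggers a redraw is discarded whole, so different triggering cells are disjoint. Here one entry can take part in many of them. We will extract a disjoint family that is still large enough.

\subsection{Assigning Causes}

Let $f=(u,j+1)$ be a reached entry, and write $f^-=(u,j)$. Pick uniformly at random one of the $2^j$ rounds in which $u$ was unsatisfied at level $j$. The \emph{cause} $\kappa(f)$ is the first cell, in a fixed order of the clauses, that contains $f^-$ and is violated in that round. Given $X$, these picks are made independently for different $f$. They are used only in the analysis.

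The cell $\kappa(f)$ is bad, and all its entries are older than $f$. An entry $y$ lies in a violated cell in at most $2^{\ell(y)}$ rounds. Therefore
\begin{equation}\label{eq:cause}
\pr{y\in\kappa(f)\mid X}\le 2^{\ell(y)-\ell(f)+1}.
\end{equation}

\subsection{Tracing the Causes Back}

Suppose that $(v,m)$ is reached. The following procedure maintains an entry $f$, called the \emph{focus}, and a family of \emph{recorded} cells. Initially $f=(v,m)$ and nothing is recorded.

Before each step, list the entries of recorded cells that are older than $f$ as $y_1,y_2,\dots$, by nonincreasing level, with ties broken by age. Then apply the first rule that fits.
\begin{enumerate}
\item \emph{Jump.} If $\ell(y_i)>\ell(f)-5i$ for some $i$, take the least such $i$ and move the focus to the oldest of $y_1,\dots,y_i$.
\item \emph{Stop.} If $\ell(f)=0$, stop.
\item \emph{Skip.} Reveal $\kappa(f)$. If it contains some $y_i$, move the focus to $f^-$.
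\item \emph{Record.} Record $c=\kappa(f)$ and put $j_c=\ell(f)-1$. Move the focus to an entry of highest level in $c$, with ties broken by variable index.
\end{enumerate}

Every move makes the focus strictly older. Hence the procedure stops, and no cause is revealed twice. A newly recorded cell consists of entries older than $f$ and contains no $y_i$, so the recorded cells are pairwise disjoint.

Whenever a cause is revealed, $\ell(y_i)\le\ell(f)-5i$ for all $i$. Given $X$ and the earlier steps, \eqref{eq:cause} therefore yields
\begin{align}
\pr{\text{skip}}&\le 2\sum_{i\ge1}2^{-5i}=\frac2{31},\label{eq:skip}\\
\pr{\text{record }c}&\le 2^{\min c-j_c}\,\mathbf 1\{c\text{ is bad}\}.\label{eq:record}
\end{align}

Suppose that there are $s$ skips and $z$ records in total. A skip lowers the level of the focus by one. Recording $c$ changes it by $\max c-j_c-1$. A jump with index $i$ lowers it by less than $5i$ and removes $y_1,\dots,y_i$ from the list for good. At most $(k-1)z$ entries ever join the list, so all jumps together lower the level by at most $5(k-1)z$. Since the level goes from $m$ to $0$,
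\begin{equation}\label{eq:levels}
m+\sum_{c\text{ recorded}}(\max c-j_c)\le s+5kz .
\end{equation}

\subsection{Calculating the Probability of Reaching a Level}

We encode the procedure by a finite tree. A \emph{witness at an entry} $e=(u,j)$ consists of an integer $s(e)\ge0$ and, optionally, a cell $c$ together with a witness at each entry of $c$. The cell must contain $(u,j_c)$, where $j_c=j-s(e)-1$.

The procedure produces a witness at $(v,m)$ as follows. If the focus arrives at $e$ initially, by a jump or by a record, then $s(e)$ is the number of consecutive skips that follow. If the step after those skips is a record, its cell is attached to $e$. Every other entry of a recorded cell gets $s(e)=0$ and no cell. Each skip and each recorded cell is accounted for exactly once.

Fix a witness $W$ whose cells are pairwise disjoint and which satisfies \eqref{eq:levels}, where $s=\sum_e s(e)$ and $z$ is its number of cells. Given $X$, the jumps are determined by the focus and the cells recorded so far. Whenever a cause is revealed, $W$ prescribes either a skip or a specific cell. Thus at most one sequence of steps produces $W$, and we need not encode the order in which the tree is visited. Apply \eqref{eq:skip} and \eqref{eq:record} along that sequence, and then average over $X$ using disjointness. This gives
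\begin{equation*}
\pr{W\text{ is produced}}\le\Big(\frac2{31}\Big)^{s}\prod_{c\in W}p_c\,2^{\min c-j_c}.
\end{equation*}
Multiply the right side by $4^{s+5kz-m-\sum_c(\max c-j_c)}$, which is at least $1$ by \eqref{eq:levels}. Since $8/31<1/3$ and $\max c\ge j_c$, the probability is at most $4^{-m}\omega(W)$, where
\begin{equation*}
\omega(W)=3^{-s}\prod_{c\in W}2^{10k}p_c\,2^{\min c-\max c}.
\end{equation*}

We now sum $\omega$ over all witnesses, with no restriction. If $c$ contains $(u,j)$, then $\max c-\min c\ge\frac1k\sum_{y\in c}|\ell(y)-j|$. Moreover, $\sum_{i\in\mathbb Z}2^{-|i|/k}\le1+2k/\ln2\le4k$. Hence
\begin{equation*}
\sum_{c\ni(u,j)}2^{10k}p_c\,2^{\min c-\max c}\le 2^{10k}(4k)^{k-1}\sigma\le\frac{2^{-k}}{8}.
\end{equation*}
At any entry, the witnesses without cells have total weight $3/2$. If the witnesses of depth at most $h$ have total weight at most $2$ at every entry, then those of depth at most $h+1$ have total weight at most
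\begin{equation*}
\frac32\Big(1+\frac{2^{-k}}8\cdot2^k\Big)<2 .
\end{equation*}
By induction, $\sum_W\omega(W)\le2$. Some witness is produced whenever $(v,m)$ is reached, so this happens with probability at most $2\cdot4^{-m}$. Theorem~\ref{th:main} is proved.

\subsection{The Solver in the Presence of Wide Clauses}

The constant in Theorem~\ref{th:main} is too small to cover Boolean formulas. A larger base covers them, provided that the variables know the bound $\Delta$. Give every variable two independent uniform values. Let $q$ be the maximum, over clauses $A$, of the probability that some choice among these values violates $A$. In general, $q\le2^k\max_Ap_A$. For a disjunction of literals on $r$ distinct variables, the probability is $(3/4)^r$.

\begin{theorem}\label{th:wide}
If $q\le(6k\Delta)^{-4}$, the backoff solver with base $K=\Delta+1$ satisfies $\E F_v\le2$ for every $v$, and $\E T\le1+N$. This applies to every CNF formula with exactly $k$ distinct variables per clause and $\Delta\le2^{k/10}/(6k)$.
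\end{theorem}

\begin{IEEEproof}
After a clause has been violated $\sum_{i<j}K^i=(K^j-1)/\Delta$ times, all its variables have level at least $j$. A variable $v$ that leaves level $j$ was unsatisfied in $K^j$ rounds at that level, and it lies in at most $\Delta$ clauses. Hence, in one of those rounds, it lay in a violated cell $c$ with $\min c=j$.

Call a pair $(A,j)$ a \emph{node}. It is \emph{open} if $A$ has a bad cell with all levels in $\{j,j+1\}$, which has probability at most $q$. Two nodes are adjacent if their clauses share a variable and their levels differ by at most one. Distinct, pairwise nonadjacent nodes are open independently. A walk through adjacent nodes is \emph{legal} if it ends at an open node of level $0$, and every step that does not raise the level starts at an open node.

We claim that if $(v,j+1)$ is reached, a legal walk starts at some $(A,j)$ with $A\ni v$. We use induction along the order of reached entries. Take the cell $c$ found above, and let $A$ be its clause. If a variable $u$ has level at least $j+2$ in $c$, then $(u,j+2)$ is older than $(v,j+1)$, and we step up to the walk it provides. Otherwise, $(A,j)$ is open. We then stop if $j=0$, and step down to the walk provided by $(v,j)$ if $j>0$.

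Now let $(v,m)$ be reached, with $m\ge1$. Take a shortest legal walk from a node $(A,m-1)$ with $A\ni v$, and let it have $L\ge m$ nodes. At most $(L-m)/2$ steps raise the level, so legality requires at least $(L+m)/2$ specific nodes to be open. By minimality, these are distinct, and two of them are adjacent only if they are consecutive. Keeping the even or the odd positions leaves at least $(L+m)/4$ pairwise nonadjacent nodes. There are at most $(3k\Delta)^L$ walks to consider, so $v$ reaches level $m$ with probability at most
\begin{equation*}
\sum_{L\ge m}(3k\Delta)^Lq^{(L+m)/4}\le(6k\Delta)^{-m}.
\end{equation*}
Thus $\E F_v\le\sum_{m\ge0}(K/(6k\Delta))^m\le2$. The last assertion follows from $(3/4)^k\le2^{-0.4k}$.
\end{IEEEproof}

\section{The Memoryless Solver}

We now return to the solver of \cite{barcelo}.

\begin{theorem}\label{th:memoryless}
Suppose that $k=2$ and $\sigma\le1/10$, or that $k\ge3$ and $\sigma\Delta^{k-2}\le30^{-k}$. Then the memoryless solver satisfies $\sum_v\E F_v\le180N$ and $\E T\le1+90N$.
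\end{theorem}

For pairwise constraints, the condition is within a factor $2.5$ of the satisfiability threshold $1/4$.

Throughout the proof, we consider only a fixed, finite number of initial rounds. The draws of a round are made one at a time, by variable index. An entry \emph{dies} in the round in which it lies in a violated cell. Let $n$ be the number of entries drawn and $d$ the number that die. Then $n\le N+d$, and $d$ increases to $\sum_vF_v$ as the number of rounds grows. We will bound $\E d$ by a fixed fraction of $\E n$.

\subsection{Classifying the Violations}

Put $w=4k\Delta$ if $k\ge3$ and $w=\infty$ if $k=2$, with $\binom\infty0=1$. Define
\begin{equation*}
\theta=(k-1)\binom w{k-2}\sigma .
\end{equation*}
A violation of $A$ is \emph{prompt} if at most $w$ entries of variables of $A$ have been drawn since the previous violation of $A$, or since the start if there was none. Each draw concerns at most $\Delta$ clauses. Hence at most $\Delta n/w$ violations are not prompt, and they account for at most $k\Delta n/w$ deaths.

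All variables of $A$ are redrawn after each violation of $A$. So all entries of a violated cell were drawn since the previous violation of its clause, and the newest one was drawn in the current round. When that newest entry is drawn, the past already determines that the violation occurs and whether it is prompt. If it is prompt, we \emph{mark} the other entries of the cell at that moment. Let $M$ be the number of marked entries.

Just before an entry $e$ of a variable $v$ is drawn, we declare certain triples $(A,u,\tau)$ to be \emph{candidates}. Here $A$ is any clause containing $v$, and the \emph{target} $u$ is any other variable of $A$. The set $\tau$ consists of $e$ and, for each $v'\in A\setminus\{u,v\}$, the $i_{v'}$-th undrawn entry of $v'$. The $i_{v'}$ range over all positive integers with sum at most $w$. A candidate is \emph{completed} when the last entry of $\tau$ is drawn. Its \emph{weight} is the probability that the values of $\tau$, together with a uniform value for $u$, violate $A$.

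Deleting any one entry from the cell of a prompt violation leaves the set $\tau$ of a candidate. For given $e$, $A$ and $u$, there are $\binom w{|A|-2}\le\binom w{k-2}$ candidates. All their entries are undrawn when they are declared, so each has conditional expected weight $p_A$. The total weight $Y$ of all candidates therefore satisfies
\begin{equation}\label{eq:Y}
\E Y\le\theta\,\E n .
\end{equation}

\subsection{Counting the Marked Entries}

The key observation is that the value of an entry has no influence on the run until that entry dies.

Fix an entry $e$ of a variable $u$, and condition on the whole table except $X_e$. This determines whether and when $e$ is drawn. If it is drawn, consider an auxiliary run in which, from then on, the clauses containing $u$ are never reported as violated. Candidates are declared in it by the same rule as before. This run does not depend on $X_e$, and it makes the same draws as the real run up to and including the round in which $e$ dies.

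List the candidates with target $u$ that are completed after the draw of $e$ in the auxiliary run, in order of completion. The list and its weights do not depend on $X_e$. The candidates completed no later than the round in which $e$ dies form an initial segment, which is the whole list if $e$ survives. Let $Y_e$ be the weight of this segment. Different entries have disjoint segments, so $\sum_eY_e\le Y$.

If $e$ is marked, then $X_e$ and $\tau$ violate $A$ for some $(A,u,\tau)$ in the segment. If also $Y_e\le x$, that candidate lies in the longest initial segment of weight at most $x$, which does not depend on $X_e$. By the union bound,
\begin{equation*}
\pr{e\text{ is marked and }Y_e\le x}\le x .
\end{equation*}
Let $h_e$ be the conditional probability that $e$ is marked. The conditional mean of $Y_e$ is then at least $\int_0^{h_e}(h_e-x)\,dx=h_e^2/2$. The Cauchy--Schwarz inequality and \eqref{eq:Y} give
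\begin{equation}\label{eq:M}
\E M=\E\sum_{e\text{ drawn}}h_e\le\sqrt{\E n\cdot2\,\E Y}\le\sqrt{2\theta}\,\E n .
\end{equation}

\subsection{Calculating the Number of Redraws}

It remains to count the entries $e$ that are newest in a prompt violation. At most $M$ of them mark a previously unmarked entry. Any other such $e$ creates a violation with a candidate $(A,u,\tau)$, where $u$ is the variable of $e$ and all of $\tau$ was marked earlier in the same round.

The candidates in this situation, and their weights, are known before $e$ is drawn. Each candidate is in this situation for at most one draw, because marked entries die in the current round and $u$ is drawn at most once per round. The expected number of these other entries is therefore at most $\E Y$.

Adding up the deaths and using \eqref{eq:Y} and \eqref{eq:M},
\begin{equation*}
\E d\le\Big(\frac{k\Delta}w+2\sqrt{2\theta}+\theta\Big)(N+\E d).
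\end{equation*}
For $k=2$, we have $\theta\le1/10$, and the first factor is below $180/181$. For $k\ge3$, we have $\binom w{k-2}\le \mathrm{e}^k(4\Delta)^{k-2}$, so
\begin{equation*}
\theta\le(k-1)4^{k-2}(\mathrm{e}/30)^k\le1/150,
\end{equation*}
and the first factor is below $1/2$. In both cases $\E d\le180N$. Monotone convergence and \eqref{eq:T} complete the proof of Theorem~\ref{th:memoryless}.

\section{Instances with Exponential Convergence Time}

\begin{theorem}\label{th:lower}
For all $a,b\in(0,1]$, there is a constant $C$ with the following property. For every $k\ge3$ and $B\ge2$, there are $c_0>0$ and arbitrarily large satisfiable CSPs, with clauses of size $k-1$ or $k$ and
\begin{equation*}
\Delta\le k^CB,\qquad \max_Ap_A\le B^{-(k-1)},
\end{equation*}
on which CFL with parameters $a,b$ has $\pr{T\ge \mathrm{e}^{c_0N}}\ge0.99$. For $B=2$, they are CNF formulas.
\end{theorem}

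These instances have $\sigma\Delta^{k-2}\le k^{Ck}$ and $\sigma\le k^CB^{-(k-2)}$. Letting $B$ grow shows that the exponent $k-2$ in Theorem~\ref{th:memoryless} cannot be lowered. The instances satisfy the hypothesis of Theorem~\ref{th:main} when $B$ is large, and that of Theorem~\ref{th:wide} when $B=2$ and $k$ is large. In both cases, backoff takes linear expected time where CFL takes exponential time.

\subsection{Choosing the Constants}

Put $\gamma=\min(a,b)/\Lambda$ and $\rho=\max(1,a/b)/\Lambda<1$. By \eqref{eq:cfl}, an unsatisfied round replaces $\pi_1$ by a number between $\gamma$ and $(1-b)\pi_1+b\rho$. A satisfied round with a value other than $1$ sets $\pi_1=0$. Hence, after $r$ unsatisfied rounds with no intervening satisfied round at value $1$, we have $\pi_1\le\rho_r$, where
\begin{equation*}
1-\rho_r=\big(1-(1-b)^r\big)(1-\rho).
\end{equation*}
Define
\begin{gather*}
J=\Big\lceil\frac{\ln 2k}\gamma\Big\rceil,\qquad
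\varepsilon=\frac1{24}\prod_{r=1}^{2J}(1-\rho_r),\\
\alpha=\varepsilon\gamma,\qquad D=\Big\lceil\frac2{\alpha\varepsilon}\Big\rceil .
\end{gather*}
With constants that depend only on $a$ and $b$, we have $1/\gamma=O(B)$ and $\rho/(1-\rho)=O(1/B)$. Also, $\prod_{r\ge1}(1-(1-b)^r)>0$ and $1-\rho\ge \mathrm{e}^{-\rho/(1-\rho)}$. It follows that $\varepsilon\ge k^{-O(1)}$ and $D\le k^{O(1)}B$.

\subsection{Constructing the Instance}

For every $n$, there is a set of arcs from one $n$-set to another, with all degrees at most $D$, such that any $\alpha n$ or more sources have arcs to all but at most $\varepsilon n$ targets. To see this, take $D$ independent random perfect matchings. For fixed sets of at least $\alpha n$ sources and at least $\varepsilon n$ targets, the probability of having no arc between them is at most $\mathrm{e}^{-\alpha\varepsilon nD}\le \mathrm{e}^{-2n}$. There are at most $4^n$ pairs of sets. We call such a set of arcs a \emph{connector}.

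The variables are divided into \emph{groups} of size $k-1$. There are layers $L_0,\dots,L_R$, where $L_i$ has $n_i=2^in_0$ groups, and there are $n_0$ further groups called \emph{starters}. Place a perfect matching from the starters to $L_0$. Place a connector from each $L_i$ to itself, deleting loops. For $i<R$, place a connector from $L_i$ to each half of $L_{i+1}$.

A group is \emph{full} if all its variables equal $1$. There are two kinds of clauses.
\begin{enumerate}
\item For each group $G$, a clause is violated exactly when $G$ is full.
\item For each arc $G\to H$ and each variable $v\in H$, a clause is violated exactly when $G$ is full and $v$ differs from $1$.
\end{enumerate}
Setting all variables to $2$ gives a solution, and every clause has $p_A\le B^{-(k-1)}$. In-degrees are at most $2D$ and out-degrees at most $3D$. So each variable lies in at most $3kD\le k^CB$ clauses.

A group is \emph{hit} in a round if it is full or has an arc from a full group. A variable is unsatisfied exactly when its group is full, or its group is hit and its own value differs from $1$. Thus full groups push other groups toward being full.

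Layer $L_i$ is \emph{hot} in a round if at least $\alpha n_i$ of its groups are full. It is \emph{driven} if all but at most $\varepsilon n_i$ of its groups are hit. By the connector property, if $L_i$ is hot, then both $L_i$ and the next layer are driven in that round.

\subsection{Calculating the Survival Time}

We implement CFL by giving each variable a sequence of independent uniform numbers in $[0,1]$. After each unsatisfied round, the variable consumes the next number, and it takes the value $1$ exactly when that number is at most $\pi_1$. Separate randomness selects among the other values. The starters have no incoming arcs, so they evolve autonomously. We condition on all their randomness.

\begin{lemma}\label{lem:hot}
For any $i$ and $t$, the probability that $L_i$ is driven in rounds $t,\dots,t+2J$ but is not hot in round $t+2J+1$ is at most $2\mathrm{e}^{-\alpha n_i/2}$.
\end{lemma}

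\begin{IEEEproof}
Condition on the history up to the values of round $t$. In each group of $L_i$, designate a variable whose value differs from $1$, or any variable if the group is full. Call the group \emph{good} if both of the following hold.
\begin{itemize}
\item For each $r\le2J$, the $r$-th unused number of the designated variable exceeds $\rho_r$.
\item Every other variable has a number at most $\gamma$ among its next $J$ unused numbers.
\end{itemize}
Groups are good independently, each with probability at least $24\varepsilon(1-k\mathrm{e}^{-\gamma J})\ge12\varepsilon$. By the Chernoff bound, at least $6\varepsilon n_i$ are good, except with probability $\mathrm{e}^{-3\varepsilon n_i/2}$.

In a good group, the designated variable is not satisfied at value $1$ in round $t$. By induction and the bound $\pi_1\le\rho_r$, it differs from $1$ in rounds $t+1,\dots,t+2J$. So the group is not full in these rounds, and any variable that has the value $1$ in one of them keeps it.

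Suppose that the group is also hit in at least $J$ of the rounds $t,\dots,t+2J-1$. An undesignated variable that differed from $1$ in round $t+2J$ would have been unsatisfied in all these hit rounds, without ever drawing $1$. This contradicts goodness. Hence exactly one variable of the group differs from $1$ in round $t+2J$.

If $L_i$ is driven throughout, at most $2\varepsilon n_i$ groups are hit in fewer than $J$ of those $2J$ rounds, and at most $\varepsilon n_i$ are not hit in round $t+2J$. In that round, therefore, at least $3\varepsilon n_i$ groups are hit and have exactly one variable different from $1$. Given any history up to round $t+2J$ with this property, these groups become full independently, each with probability at least $\gamma$. By the Chernoff bound, fewer than $\alpha n_i$ do so with probability at most $\mathrm{e}^{-2\alpha n_i/3}$. Adding the two error probabilities proves the lemma.
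\end{IEEEproof}

Choose $n_0$, independently of $R$, so large that
\begin{equation*}
\sum_{i\ge0}2(2J+1)\mathrm{e}^{-\alpha2^in_0/2}+4\mathrm{e}^{-\alpha n_0/4}\le\frac12 ,
\end{equation*}
and put $t_i=1+i(2J+1)$. With a probability $\eta>0$ that does not depend on $R$, all starters are full in rounds $t_0,\dots,t_0+2J$. Then $L_0$ is driven in these rounds.

Given this, with probability at least $1/2$ the event of Lemma~\ref{lem:hot} occurs for none of the following pairs: $i<R$ with $t_i\le t\le t_i+2J$, and $i=R$ with $t_R\le t\le t_R+\mathrm{e}^{\alpha n_R/4}$. Assume that this is the case.

Suppose that $i<R$ and that $L_i$ is driven in rounds $t_i,\dots,t_i+2J$. Since a hot layer drives itself, $L_i$ is then hot in rounds $t_{i+1},\dots,t_{i+1}+2J$, and it drives $L_{i+1}$ in those rounds. By induction, $L_R$ is driven in rounds $t_R,\dots,t_R+2J$. It then stays hot for at least $\mathrm{e}^{\alpha n_R/4}$ rounds. A hot layer contains a violated clause, so
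\begin{equation*}
\pr{T\ge \mathrm{e}^{\alpha n_R/4}}\ge\eta/2 .
\end{equation*}
Taking $\lceil10/\eta\rceil$ disjoint copies of the instance raises this probability to at least $1-\mathrm{e}^{-5}>0.99$. The number of variables is at most $n_R$ times a constant independent of $R$. Letting $R$ grow proves Theorem~\ref{th:lower}.

\section{Conclusion}

We have shown that, for clauses of bounded size, the Lov\'asz Local Lemma can be made algorithmic without any exchange of messages, at the cost of a constant factor in its hypothesis. Each variable needs only a count of its own failures. The memoryless solver has such a guarantee for pairwise constraints. For fixed $k\ge3$ its threshold is of order $\Delta^{-(k-2)}$, and no fixed choice of the CFL parameters improves that order.

Several questions remain open. The constant $(2^{13}k)^{-k}$ has not been optimized and is far below the centralized value of order $1/k$. Our bounds on the convergence time are linear in $N$, and we have not proved a polylogarithmic bound. Finally, the analysis assumes a random initial assignment, counters that start at zero, and the absence of channel errors.

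\end{document}
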